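# Truthful Protocol Design for Reposting Service with Overlapping Audiences and Correlated Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reposting service assigns suppliers, who repost for a reward, to requesters, who pay for visibility. When several suppliers repost one content, their audiences overlap, and the exact optimization behind the Vickrey–Clarke–Groves (VCG) mechanism becomes intractable. We study what truthfulness then costs, from two aspects: (a) individual users and (b) pooled suppliers.

In the first aspect, each of $n$ users privately holds one of at most $L$ numbers. These are drawn from an arbitrarily correlated prior that the platform can evaluate, and suppliers with private costs can be given filler posts. We turn any approximate assignment algorithm into a protocol that is exactly dominant-strategy truthful in expectation. On average over the prior, it keeps the algorithm's guarantee against every truthful protocol, for any mixture of welfare and profit. The loss is an $\varepsilon$ fraction of the gross value plus $\delta$ per user. The running time is polynomial for fixed $L,\varepsilon,\delta$, and quasi-polynomial for fixed $\varepsilon$, polylogarithmic $L$ and inverse-polynomial $\delta$. For submodular visibility this approaches the optimal constant $1-1/e$. With zero costs it also gives a quasi-polynomial approximation scheme for the optimal auction with $n$ correlated bidders.

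In the second aspect, one owner reports the costs of $m$ suppliers, and there is no prior. We prove that every truthful protocol making polynomially many visibility queries loses a factor $m^{\Omega(1)}$, even though the submodular function is public.

**Key Words and Phrases:** Social visibility, mechanism design, correlated types, submodular functions, local algorithms

## 1 Introduction

Paid reposting lets a content creator reach the followers of other users. A platform that runs such a service must decide who reposts what, and it must set prices under which users reveal their valuations and costs.

Gu et al. [14] modeled this service as a two-sided market and priced it by the VCG mechanism. Each content in their model has at most one supplier, and visibility travels one hop, so the best assignment is a maximum weight matching. They also give a faster approximate algorithm, but their truthful protocols use the exact one.

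Exact optimization does not survive in richer models. A campaign usually recruits many suppliers with common followers, and reposts can spread for several hops. Visibility is then a submodular function of the set of suppliers [17, 22]. The best ratio achievable with polynomially many queries is $1-1/e$ [21], and an approximate assignment is generally not truthful under VCG prices. Moreover, neighbors in a social network can have correlated valuations, while the standard reduction from algorithms to mechanisms [15] requires independence and gives only Bayesian incentives.

We therefore ask: *can a truthful reposting protocol do as well as an algorithm that is told all valuations and costs?* Our contributions are as follows.

- For individual users, with a prior that can be evaluated and with filler posts, we give a nearly lossless reduction from dominant-strategy protocols to approximation algorithms (Theorem 1). It handles arbitrary correlation, private information on both sides, and profit as well as welfare.
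- Under these assumptions we approach the optimal constant $1-1/e$ for submodular visibility (Corollary 1). With zero costs we obtain a multiplicative guarantee in quasi-polynomial time (Corollary 2). For a single item this is a $1-\varepsilon$ fraction of the optimal revenue. The best earlier ratio that we know without enumerating the prior is $e/(e+1)$ [4].
- For pooled suppliers, without a prior, we prove a polynomial gap between truthful protocols and algorithms in the value-query model (Theorem 2). The same gap applies to every VCG-based protocol, even with individual suppliers.

Section 2 gives the model. Sections 3 and 4 treat the two aspects. Section 5 discusses related work, and Section 6 concludes. All proofs are in the supplement.

## 2 Model and Problem Formulation

We first extend the reposting model to many suppliers per content, and then state the two design problems.

### 2.1 The Model of Reposting Service

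There are requesters $\mathcal R$ and suppliers $\mathcal S$, with $n=|\mathcal R|+|\mathcal S|\ge2$. An *assignment* $a=(A_r:r\in\mathcal R)$ consists of disjoint sets of suppliers. The family $\mathcal A$ of valid assignments is closed under replacing any $A_r$ by $\emptyset$.

Each user $i$ receives a *quantity* $x_i(a)\ge0$. For a requester, $x_r(a)=f_r(A_r)$ is the expected click increase, with $f_r(\emptyset)=0$. For a supplier, $x_s(a)$ is a load, equal to $\ell_{rs}$ if $s\in A_r$ and to zero if $s$ is unassigned. With unit valuations $v_r$ and unit costs $c_s$, the welfare increase is
$$\sum_r v_rx_r(a)-\sum_s c_sx_s(a).$$

The loads are public, and each $f_r$ is available through exact value queries. We choose units so that quantities, valuations and costs lie in $[0,1]$, and $\max_a x_r(a)=1$ for every requester. Two cases are of particular interest.

- In the *matching model* of [14], valid assignments have $|A_r|\le1$.
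- In the *overlap model*, all assignments are valid and each $f_r$ is monotone and submodular.

**Definition 1 ($\alpha$-Algorithm).** For weights $\phi\in\mathbb R^n_{\ge0}$, let $\mathrm{val}_\phi(a)=\sum_r\phi_rx_r(a)-\sum_s\phi_sx_s(a)$. For $\alpha\in(0,1]$, an $\alpha$-algorithm takes $\phi$ and returns a possibly random $a\in\mathcal A$ with
$$\mathbb E[\mathrm{val}_\phi(a)]\ \ge\ \alpha\sum_r\phi_rx_r(a')-\sum_s\phi_sx_s(a')\qquad\forall a'\in\mathcal A.$$

Maximum weight matching is a $1$-algorithm for the matching model. The next lemma follows from Sviridenko et al. [26].

**Lemma 1.** *For every fixed $\varepsilon\in(0,1/2)$, the overlap model has a polynomial-time $(1-1/e-\varepsilon)$-algorithm.*

The platform may also give each supplier one *filler post*, such as a platform announcement. It adds load $1$ and is worth nothing to the requesters.

### 2.2 Problem Formulation

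**Individual users.** The valuation or cost of user $i$ lies in a public set $\mathcal T_i$ of at most $L$ tiers. Suppliers have at most $L_S\le L$ tiers, where $L_S=1$ means public costs. The profile $b\in\prod_i\mathcal T_i$ is drawn from a prior $\mu$. The platform can evaluate $\mu(b)$ up to a common positive factor. This covers, for example, any Markov random field on the social graph.

A protocol maps reports to a random assignment, filler posts and payments. Let $y_i(b)$ be the expected quantity of user $i$, including filler. Let $P_i(b)$ be his expected charge if he is a requester, and his expected reward if he is a supplier.

**Definition 2 (Truthful).** A requester's utility is $v_ry_r(b)-P_r(b)$, and a supplier's is $P_s(b)-c_sy_s(b)$. A protocol is truthful if, for all reports of the other users, an honest report maximizes each user's utility and makes it nonnegative.

For $\lambda\in[0,1]$, define
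$$V_\lambda=\mathbb E_{b\sim\mu}\sum_r\big[(1-\lambda)b_ry_r(b)+\lambda P_r(b)\big],\qquad C_\lambda=\mathbb E_{b\sim\mu}\sum_s\big[(1-\lambda)b_sy_s(b)+\lambda P_s(b)\big].$$
The objective is $V_\lambda-C_\lambda$. It is the welfare increase at $\lambda=0$ and the platform's profit at $\lambda=1$.

**Pooled suppliers.** One owner, such as an agency, reports the costs of many suppliers, bears those costs and collects the rewards. Here we ask for a welfare guarantee at every cost vector.

### 2.3 Discussion on Model Assumptions

We treat click-through rates as known and absorb them into $f_r$ and $\ell_{rs}$. Users are risk neutral. The prior affects only performance, so a wrong prior does not harm truthfulness. Filler posts are needed only for private costs. With public costs, omitting them and reimbursing actual loads can only improve the objective. Running times count real arithmetic operations, including powers.

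## 3 Protocol Design for Individual Users

We first show how to make any assignment rule truthful, at a loss that may be large. We then construct a rule for which this loss is small.

### 3.1 Posted-Price Protocol

**Protocol design.** An *assignment rule* gives every profile $b$ an explicit lottery over $\mathcal A$, with expected quantities $x(b)$. Write $u\succeq_i b$ if $u_{-i}=b_{-i}$ and $u_i\ge b_i$. Define the *envelope*
$$\hat x_r(b)=\min_{u\succeq_r b}x_r(u),\qquad \hat x_s(b)=\max_{u\succeq_s b}x_s(u).$$
It is *monotone*, meaning nondecreasing in a requester's own report and nonincreasing in a supplier's.

Fix a user $i$ and reports $b_{-i}$; we call this a *line*. Let $t_1<\dots<t_l$ be his tiers. Abbreviate $\mu_k=\mu(t_k,b_{-i})$ and $\hat x_k=\hat x_i(t_k,b_{-i})$. We define slices $d_j$ and weights $\omega_i$ on the line, reading terms with an index out of range as zero.

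For a requester, let
$$d_j=\hat x_j-\hat x_{j-1},\qquad w_j=\sum_{k\ge j}\mu_k\big[(1-\lambda)t_k+\lambda t_j\big],\qquad \bar w_j=\max_{k\ge j}w_k .$$
Let $h(j)$ be the least index attaining this maximum, and put $\omega_i(t_j,b_{-i})=\bar w_j-\bar w_{j+1}$.

For a supplier, let
$$d_j=\hat x_j-\hat x_{j+1},\qquad w_j=\sum_{k\le j}\mu_k\big[(1-\lambda)t_k+\lambda t_j\big],$$
and put $\omega_i(t_j,b_{-i})=w_j-w_{j-1}$.

In both cases, $w_j$ is the contribution to $V_\lambda$ or $C_\lambda$ of offering one unit at price $t_j$. The weights $\omega_i$ do not depend on the assignment rule.

> **Protocol 1:** `PostedAssign`, on reports $b$.
>
> 1. Compute the slices on every line through $b$.
> 2. Requester $r$ buys each slice $d_j$ with $t_{h(j)}\le b_r$, at unit price $t_{h(j)}$. Call his total $y_r$.
> 3. Supplier $s$ sells each slice $d_j$ with $t_j\ge b_s$, at unit price $t_j$. Call his total $y_s$.
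> 4. Draw an assignment from the lottery at $b$. Independently keep each $A_r$ with probability $y_r/x_r(b)$, reading $0/0$ as $0$.
> 5. Let $x'_s$ be the expected load of $s$ after step 4. Give him a filler post with probability $y_s-x'_s$.

**Protocol analysis.** For a function $y$ from profiles to quantity vectors, write
$$\widetilde V(y)=\sum_{r,b}\omega_r(b)y_r(b),\qquad \widetilde C(y)=\sum_{s,b}\omega_s(b)y_s(b),\qquad \Omega=\sum_{i,b}\omega_i(b).$$

**Lemma 2.** *(a) The weights are nonnegative, and $\Omega\le n$.*

*(b) The quantities $y$ of any truthful protocol are monotone, and they satisfy $V_\lambda\le\widetilde V(y)$ and $C_\lambda\ge\widetilde C(y)$.*

*(c) For every assignment rule, Protocol 1 is well defined and truthful. Its objective equals $\widetilde V(\hat x)-\widetilde C(\hat x)$.*

**Remark.** Lemma 2 is a form of Myerson's argument [23]. It leaves an optimization problem with one lottery for each of up to $L^n$ profiles. We cannot write down its solution, but Protocol 1 needs the solution only on the lines through the reported profile.

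### 3.2 Local Assignment Protocol

**Protocol design.** We describe an algorithm that runs at all profiles simultaneously, for $K$ sweeps. In a sweep, a profile reads only the profiles that differ from it in one coordinate. Its final lottery can therefore be computed by a recursion of depth $K$.

Given $\varepsilon\in(0,\alpha)$ and $\delta\in(0,1)$, set
$$\varepsilon_0=\frac\varepsilon7,\qquad p=\Big\lceil\frac{\ln(2L)}{\varepsilon_0}\Big\rceil,\qquad \eta=\frac{\varepsilon_0}{2(p+1)},\qquad J=\Big\lceil\frac1{\eta\delta}\Big\rceil .$$
Let $K$ be the least positive integer such that
$$L_SH\le\varepsilon_0K,\qquad\text{where } H=\frac{\ln(1+K/\delta)}{\ln(1+\eta)}. \tag{1}$$

Each profile $u$ keeps cumulative quantities $X_i(u)>0$. We replace the minimum and maximum in the envelope by
$$M_r(b)=\Big(\sum_{u\succeq_r b}X_r(u)^{-p}\Big)^{-1/p},\qquad M_s(b)=\Big(\sum_{u\succeq_s b}X_s(u)^{p}\Big)^{1/p}.$$
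Their partial derivatives with respect to $X_i(u)$ are
$$q_r(b,u)=\Big(\frac{M_r(b)}{X_r(u)}\Big)^{p+1},\qquad q_s(b,u)=\Big(\frac{X_s(u)}{M_s(b)}\Big)^{p-1}.$$

These derivatives stay accurate only while $X_i(u)$ grows by a small fraction. A user who uses up that allowance within a sweep is declared *full* at $u$, and his derivative is replaced by a pessimistic bound:

| | not full at $u$ | full at $u$ |
|---|---|---|
| $g_r(b,u)$ | $e^{-\varepsilon_0}q_r(b,u)$ | $0$ |
| $g_s(b,u)$ | $e^{\varepsilon_0}q_s(b,u)$ | $1$ |

> **Protocol 2:** `LocalAssign`.
>
> 1. Draw independent random seeds $\zeta_{k,j}$ for $k\le K$ and $j\le J$. All profiles share them. Set $X_i^0(u)=\delta$ for all $i,u$.
> 2. Sweep $k=1,\dots,K$ at profile $u$ computes the $q_i(b,u)$ from $X^{k-1}$ and sets $z=0$. Then, for $j=1,\dots,J$:
>    - declare user $i$ full if $z_i\ge\eta X_i^{k-1}(u)$;
>    - set $\phi_i=\sum_{b:\,u\succeq_i b}\omega_i(b)\,g_i(b,u)$ for every $i$;
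>    - run the $\alpha$-algorithm on $\phi$ with seed $\zeta_{k,j}$ to obtain $a$, and add $x(a)/J$ to $z$.
>
>    The sweep ends by setting $X^k(u)=X^{k-1}(u)+z$.
> 3. The lottery at $u$ is uniform over the $KJ$ assignments found at $u$.
> 4. Run Protocol 1 with this rule, evaluating steps 2 and 3 recursively only where they are needed.

**Protocol analysis.** Our main theorem holds in the setting of individual users from Section 2.2, with filler posts.

**Theorem 1.** *For every prior, every $\lambda\in[0,1]$ and every $\alpha$-algorithm, Protocol 2 is truthful. If any truthful protocol attains $V^*_\lambda$ and $C^*_\lambda$, then Protocol 2 attains*
$$V_\lambda-C_\lambda\ \ge\ (\alpha-\varepsilon)V_\lambda^*-C_\lambda^*-\delta\Omega,\qquad\text{where }\Omega\le n .$$
*It uses $(nL)^{O(K)}$ operations, queries and calls to the algorithm, with*
$$K=O\!\Big(L_S\,\varepsilon^{-3}\log(2L)\,\log\frac{2L}{\varepsilon\delta}\Big).$$

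**Remark.** The depth $K$ does not depend on the number of users or on the prior. It grows only logarithmically in $1/\delta$, so an inverse-polynomial additive error costs only quasi-polynomial time. The benchmark protocol may use unlimited computation. If $\mu$ has full support, it suffices to know each user's conditional distribution given the others, because the weights at $u$ can all be divided by $\mu(u)$.

**Corollary 1.** *In the overlap model, for every fixed $\varepsilon\in(0,1/2)$, there is a truthful protocol whose expected welfare increase is at least*
$$\mathbb E_\mu\max_{a\in\mathcal A}\Big[\big(1-\tfrac1e-\varepsilon\big)\sum_rv_rx_r(a)-\sum_sc_sx_s(a)\Big]-\delta n .$$
*It runs in polynomial time for fixed $L$ and $\delta$. It runs in quasi-polynomial time if $L$ and $1/\delta$ are polynomial in $n$ and $L_S$ is polylogarithmic.*

**Remark.** Beating $1-1/e$ by a constant requires exponentially many value queries, even with public valuations and zero costs [21]. In this setting, truthfulness therefore does not lower the optimal constant.

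**Corollary 2.** *Suppose that all costs are publicly zero. For every prior, every $\lambda$ and every $\alpha$-algorithm, there is a truthful protocol without filler posts that attains an $\alpha-\varepsilon$ fraction of the best truthful objective. Its number of operations and calls is*
$$(nL)^{O(\varepsilon^{-3}\log(2L)\log(nL/\varepsilon))}.$$

**Remark.** One supplier and $\lambda=1$ give the revenue-optimal single-item auction with correlated bidders [25], for which $\alpha=1$. Giving each requester a dedicated supplier expresses any downward-closed family of winner sets.

## 4 Limits of Protocol Design for Pooled Suppliers

We now drop the prior. There is one requester, with public valuation $1$ and a monotone submodular visibility function $f$. There are $m$ suppliers with unit loads. Their owner reports a cost vector $c\in\mathbb R^m_{\ge0}$.

If the protocol selects the random set $S$ and gives expected loads $y$, including filler, the welfare increase is $\mathbb E f(S)-c\cdot y$. By Lemma 1, an algorithm that knows $c$ can secure $(1-1/e-\varepsilon)f(O)-c(O)$ for every set $O$.

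Call a protocol *VCG-based* if it maximizes the reported welfare increase over a family of lotteries that may depend on $f$ but not on the reports.

**Theorem 2.** *Let $\gamma=10^{-4}$ and let $m$ be sufficiently large. No randomized protocol that is truthful for the owner and makes at most $2^{m^\gamma}$ value queries guarantees a welfare increase of at least*
$$m^{-\gamma}f(O)-m^{\gamma}c(O)$$
*for all monotone submodular $f$, all $c$ and all $O$. The same holds for VCG-based protocols, even when the suppliers have different owners.*

**Remark.** Under a truthful protocol, the owner's utility cannot fall when more of his suppliers are cheap. The proof shows that few queries cannot yield an approximation to the optimal surplus that is monotone in this sense. The theorem concerns general submodular visibility, which arises in the general threshold model [17]. It makes no claim about the special case of coverage functions.

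## 5 Related Work

We discuss related work by application and by methodology.

### 5.1 Application Aspect

**Reposting and advertising.** The two-sided reposting model is due to Gu et al. [14]. They also study unknown click-through rates, as do Babaioff et al. [1]. Goel et al. [12] consider a private number times a public function shared by all bidders, and Huang et al. [16] treat symmetric single-parameter problems. Both works are prior-free. Dughmi et al. [9] obtain $1-1/e$ without a prior for coverage functions and, more generally, matroid rank sums. Corollary 1 needs a prior, but it allows an arbitrary monotone submodular function for each requester, as well as private costs.

**Procurement.** Deng et al. [6] give truthful protocols for one submodular buyer and individual suppliers, and Cui et al. [5] add a budget. Theorem 2 shows that welfare guarantees of this form do not extend to pooled suppliers. Dughmi and Vondrák [10] prove polynomial lower bounds when the submodular functions themselves are private. In Theorem 2 the private information is additive.

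### 5.2 Methodology Aspect

**Reductions from mechanisms to algorithms.** Hartline and Lucier [15] preserve welfare with independent types and Bayesian incentives. Cai et al. [2] treat revenue with Bayesian incentives; for correlated types their running time depends on the size of the support. Impossibility results are known for prior-free reductions with general feasibility constraints [3], and for VCG-based reductions even with a prior [11]. Theorem 1 falls outside both.

**Correlated auctions.** An explicitly listed prior can be handled by linear programming [7]. With oracle access, lookahead auctions achieve $1/2$ [25], $3/5$ [7], and ratios approaching $e/(e+1)$ [4], in polynomial time. That family cannot exceed $e/(e+1)$ [8].

**Techniques.** Our potentials and limited multiplicative steps follow parallel and local algorithms for packing and covering [18, 20, 27]. Simulating a local algorithm by recursion is due to Parnas and Ron [24]. We apply these ideas to the graph of report profiles, where feasibility is accessible only through an approximation algorithm. Our lower bound uses hidden sets as in [13, 21] and amplifies a small gap as in [10].

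## 6 Conclusion and Future Work

With a prior, individual users and filler posts, dominant-strategy truthfulness costs almost nothing in approximation, whatever the correlation. Without a prior, pooled suppliers or VCG-based pricing force a polynomial loss in the value-query model. We have not shown that $1-1/e$ is attainable for individual users without a prior. Other remaining questions are whether Corollary 2 holds in polynomial time and whether filler posts can be avoided with private costs.

## Supplement: Proofs

### A Proof of Lemma 1

Write $\beta=1-1/e$. We use the following theorem of [26]. Let $g$ be nonnegative, monotone and submodular, and let $c$ be linear. For every fixed $\varepsilon'>0$, a polynomial-time algorithm finds a base $S$ of a given matroid such that, with high probability,
$$g(S)-c(S)\ge\beta g(O)-c(O)-\varepsilon'\hat v$$
for every base $O$. Here $\hat v$ is the largest singleton value of $g$ or $|c|$.

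Take the pairs $(r,s)$ as elements, with $g=\sum_r\phi_rf_r$ and $c(r,s)=\phi_s\ell_{rs}$. Add a dummy element for each supplier, so that assignments are the bases of a partition matroid. Delete each pair whose cost exceeds $\beta$ times its singleton value. By submodularity, this does not change $Z^*=\max_O[\beta g(O)-c(O)]\ge0$.

Return the best of the algorithm's output, the single pairs and the empty assignment. Its value $Z$ is always at least $\hat v/e\ge0$. With probability at least $1-\varepsilon'$, after repetition if necessary, we also have $Z\ge Z^*-\varepsilon'\hat v\ge Z^*-e\varepsilon'Z$. Hence $\mathbb EZ\ge(1-4\varepsilon')Z^*$. Taking $\varepsilon'=\varepsilon/4$ gives $\mathbb EZ\ge(\beta-\varepsilon)g(O)-c(O)$ for every $O$. ∎

### B Proof of Lemma 2

(a) The sequence $\bar w_j$ is nonincreasing for a requester, and $w_j$ is nondecreasing for a supplier. On a line, the weights sum to $\bar w_1$ or $w_l$, which is at most the probability of the line. Each user thus contributes at most $1$ to $\Omega$.

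(b) Adding the two incentive constraints between tiers $t_j$ and $t_k$ gives monotonicity. Let $d_j\ge0$ now denote the slices of $y$.

For a requester, nonnegative utility gives $P_1\le t_1d_1$. The constraint that $t_k$ does not imitate $t_{k-1}$ gives $P_k-P_{k-1}\le t_kd_k$. So $P_k\le\sum_{j\le k}t_jd_j$, and the line contributes to $V_\lambda$ at most
$$\sum_jw_jd_j\le\sum_j\bar w_jd_j=\sum_j(\bar w_j-\bar w_{j+1})y_j .$$

For a supplier, the same argument starting from the top tier gives $P_k\ge\sum_{j\ge k}t_jd_j$. The line contributes to $C_\lambda$ at least $\sum_jw_jd_j=\sum_j(w_j-w_{j-1})y_j$.

(c) Since $h(j)\ge j$, we have $y_r\le\hat x_r(b)\le x_r(b)$. Also $x'_s\le x_s(b)\le\hat x_s(b)=y_s\le1$. The probabilities in steps 4 and 5 are therefore valid, and each user's expected quantity is exactly $y_i$.

A user's slices and prices do not depend on his own report. An honest report accepts exactly the offers that give him nonnegative utility, so the protocol is truthful. A requester's line contributes $\sum_j\bar w_jd_j$, and a supplier's contributes $\sum_jw_jd_j$. Summation by parts, as in (b), gives the stated objective. ∎

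### C Proof of Theorem 1

**Truthfulness and time.** Once the seeds are fixed, steps 2 and 3 define one assignment rule on all profiles. This rule does not depend on the actual reports, so Lemma 2(c) gives truthfulness.

Computing $X^k(u)$ needs $X^{k-1}$ at no more than $nL$ profiles, followed by $J$ calls to the algorithm. Since $1/\eta=O(\varepsilon^{-2}\log(2L))$, condition (1) gives the stated bound on $K$. It also gives $J\le2^{O(K)}$. The total work is $(nL)^{O(K)}$.

An unknown normalization of $\mu$ scales all weights by one factor. Definition 1 is homogeneous, so we may analyze the normalized weights.

**Notation.** Define the potential
$$\Phi=\sum_{r,b}\omega_r(b)M_r(b)-\sum_{s,b}\omega_s(b)M_s(b),$$
and let $\Phi^k$ be its value after sweep $k$. Sums over $u$ attached to a pair $(i,b)$ range over $u\succeq_ib$.

Put $\pi_u=(M_r(b)/X_r(u))^p$ for a requester and $\pi_u=(X_s(u)/M_s(b))^p$ for a supplier. In each case $\pi$ is a probability vector with at most $L$ entries. We have $q_r=\pi_u^{1+1/p}$, $q_s=\pi_u^{1-1/p}$ and $L^{1/p}\le e^{\varepsilon_0}$. Jensen's inequality gives
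$$e^{-\varepsilon_0}\le\sum_uq_r(b,u)\le1,\qquad\sum_uq_s(b,u)\le e^{\varepsilon_0}. \tag{2}$$

Within a sweep, let $z_i(u)$ be the total increment at $u$. Let $z_i^\circ(u)$ be the part added in steps at whose start $i$ is not full. Let $F_i(u)$ be the indicator of $z_i(u)\ge\eta X_i^{k-1}(u)$. A step adds at most $1/J\le\eta X_i^{k-1}(u)$, so
$$\eta X_i^{k-1}(u)\,F_i(u)\ \le\ z_i^\circ(u)\ \le\ 2\eta X_i^{k-1}(u). \tag{3}$$

**Step 1: the potential gains at least what the algorithm collects.** Move along the segment from $X^{k-1}$ to $X^{k-1}+z^\circ$. Each $M_i(b)$ is nondecreasing along it, and each coordinate grows by a factor of at most $1+2\eta$. Moreover $(1+2\eta)^{p+1}\le e^{\varepsilon_0}$. Hence the partial derivatives of $M_r$ stay at least $e^{-\varepsilon_0}q_r$, and those of $M_s$ stay at most $e^{\varepsilon_0}q_s$.

For the remaining increment $z-z^\circ$, we use that all partial derivatives lie in $[0,1]$ everywhere. Therefore
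$$\Delta M_r(b)\ge e^{-\varepsilon_0}\sum_uq_r(b,u)z_r^\circ(u), \tag{4}$$
$$\Delta M_s(b)\le\sum_u\big[e^{\varepsilon_0}q_s(b,u)z_s^\circ(u)+z_s(u)-z_s^\circ(u)\big].$$

The coefficients on the right are exactly the $g_i(b,u)$ in force when each increment was added. Multiplying by $\omega_i(b)$ and summing gives
$$\Phi^k-\Phi^{k-1}\ \ge\ \sum_{\text{all }u}\frac1J\sum_{j=1}^J\mathrm{val}_{\phi}(a), \tag{5}$$
where $\phi$ and $a$ are those of step $j$ at $u$.

**Step 2: comparison with the benchmark.** Let $y^*$ be the quantities of a truthful protocol, and write $\widetilde V=\widetilde V(y^*)$ and $\widetilde C=\widetilde C(y^*)$.

The weights in step $(k,j)$ depend only on earlier seeds. Condition on those seeds and average Definition 1 over the benchmark's lottery at $u$. Since filler only increases the benchmark's loads, the conditional expectation of $\mathrm{val}_\phi(a)$ is at least
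$$\alpha\sum_r\phi_ry_r^*(u)-\sum_s\phi_sy_s^*(u).$$

At every step of the sweep, for every realization of the seeds,
$$g_r(b,u)\ge e^{-\varepsilon_0}q_r(b,u)(1-F_r(u)),\qquad g_s(b,u)\le e^{\varepsilon_0}q_s(b,u)+F_s(u).$$
For $u\succeq_ib$, monotonicity gives $y_r^*(u)\ge y_r^*(b)$ and $y_s^*(u)\le y_s^*(b)$.

Define $\sigma_r(b)=e^{-\varepsilon_0}\sum_uq_r(b,u)F_r(u)\in[0,1]$. Then (2) and (5) yield
$$\mathbb E[\Phi^k-\Phi^{k-1}]\ge\mathbb E\Big[\alpha\sum_{r,b}\omega_r(b)y_r^*(b)\big(e^{-2\varepsilon_0}-\sigma_r(b)\big)-\sum_{s,b}\omega_s(b)y_s^*(b)\Big(e^{2\varepsilon_0}+\sum_uF_s(u)\Big)\Big]. \tag{6}$$

**Step 3: users are rarely full.** Every $X_i(u)$ starts at $\delta$ and ends at most at $\delta+K$. It grows by a factor of at most $1+K/\delta=(1+\eta)^H$. The same bound holds for $M_i(b)$, which is monotone and homogeneous.

A sweep with $F_s(u)=1$ multiplies $X_s(u)$ by at least $1+\eta$. So for each $(s,b)$, the sum of $\sum_uF_s(u)$ over all sweeps is at most $L_SH$.

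For a requester, (3), (4) and $X_r(u)\ge M_r(b)$ give $\Delta M_r(b)\ge\eta\sigma_r(b)M_r(b)$. Since $1+\eta\sigma\ge(1+\eta)^\sigma$ for $\sigma\in[0,1]$, the sum of $\sigma_r(b)$ over all sweeps is at most $H$.

Now sum (6) over $k$. Using (1) and $e^{2\varepsilon_0}\le1+3\varepsilon_0$, we get
$$\frac1K\,\mathbb E[\Phi^K-\Phi^0]\ \ge\ \alpha(1-3\varepsilon_0)\widetilde V-(1+4\varepsilon_0)\widetilde C .$$
The protocol that never trades is also a benchmark, so the left side is nonnegative. If $\widetilde C\le\widetilde V$, the right side is at least $(\alpha-7\varepsilon_0)\widetilde V-\widetilde C$. If $\widetilde C>\widetilde V$, this last expression is negative. In both cases,
$$\frac1K\,\mathbb E[\Phi^K-\Phi^0]\ \ge\ (\alpha-\varepsilon)\widetilde V-\widetilde C. \tag{7}$$

**Step 4: from the potential to the objective.** The final rule has $x=(X^K-\delta)/K$. Since $M_r$ is at most the corresponding minimum and $M_s$ is at least the corresponding maximum,
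$$K\hat x_r(b)\ge M_r(b)-\delta,\qquad K\hat x_s(b)\le M_s(b).$$
Initially $M_s(b)\le e^{\varepsilon_0}\delta\le2\delta$, so $\Phi^0\ge-2\delta\sum_{s,b}\omega_s(b)$. Consequently
$$K\big(\widetilde V(\hat x)-\widetilde C(\hat x)\big)\ge\Phi^K-\Phi^0-2\delta\Omega .$$
Condition (1) implies $K\ge2$. The theorem now follows from (7) and Lemma 2. ∎

### D Proofs of the Corollaries

*Corollary 1.* At each profile, choose an assignment that maximizes the bracketed expression. Adding the optimality inequalities at two profiles on a line shows that this rule is monotone. For $\lambda=0$ we have $h(j)=j$, so Protocol 1 implements exactly these quantities truthfully. Use this protocol as the benchmark, and apply Lemma 1 and Theorem 1, each with $\varepsilon/2$. ∎

*Corollary 2.* Here $L_S=1$ and $\omega_s=0$. We may take the optimal protocol to pay no rewards, so its objective is $\mathrm{OPT}=V_\lambda^*$.

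Consider the protocol that serves only requester $r$, offering quantity $1$ at price $t_{h(1)}$ on each line. It is truthful, and its objective is $\sum_b\omega_r(b)$. Hence $\Omega\le n\cdot\mathrm{OPT}$. Apply Theorem 1 with $\varepsilon/2$ and $\delta=\varepsilon/(2n)$, and omit the filler posts. ∎

### E Proof of Theorem 2

A VCG-based protocol is truthful for the owner if he is paid $\mathbb Ef(S)$. It therefore suffices to prove the first claim. The guarantee is invariant under scaling $f$ and $c$ together, so we do not normalize $f$.

**Parameters.** Set
$$N=\big\lfloor\tfrac1{10}\log_4m\big\rfloor,\quad \tau=4^N,\quad \kappa=\tfrac{121}{120},\quad \Lambda=\kappa^N,\quad B=2\Lambda,\quad \rho=\Lambda^{1/4}.$$
Then $m^{1/10}/4\le\tau\le m^{1/10}$. Since $\ln\kappa/(40\ln4)>\gamma$, we have $\rho\ge m^\gamma$ for large $m$. Suppose, for a contradiction, that a protocol as in the theorem exists. It then guarantees $f(O)/\rho-\rho\,c(O)$.

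For $0\le k\le N$, a *level-$k$ set* is a set of $4^{5N-k}$ suppliers. Define
$$o_k=B\tau(N-k+4),\qquad g_k(s)=\min\{Bs,\ \kappa^k\sqrt s+o_k\}.$$
For a level-$k$ set $A$, let
$$F_{k,A}(S)=\min\big\{B\tau^5,\ g_k(|S\cap A|)+B|S\setminus A|\big\}.$$
This function is monotone and submodular, because $g_k$ is concave and nondecreasing.

**Step 1: a function joining two levels.** For $a,b\ge0$, put $s=a+b$ and
$$\psi(a,b)=\sqrt s+\frac{(a-b)_+^3}{120\,s^{5/2}},\qquad\psi(0,0)=0.$$
Away from the origin, $(a-b)_+^3s^{-5/2}$ is twice continuously differentiable. Its first partial derivatives are at most $5.5\,s^{-1/2}$ in absolute value. Its second partial derivatives are at most $(6+15+8.75)s^{-3/2}<30\,s^{-3/2}$ in absolute value.

The corresponding derivatives of $\sqrt s$ are $\frac12s^{-1/2}$ and $-\frac14s^{-3/2}$. So $\psi$ is nondecreasing, and all its second partial derivatives are nonpositive. Also,
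$$\psi(a,b)=\sqrt{a+b}\ \text{ if }a\le b,\qquad\psi(a,0)=\kappa\sqrt a .$$

Let $k<N$, and let $A'\subset A$ have levels $k+1$ and $k$. For a set $S$, write $a=|S\cap A'|$, $b=|S\cap(A\setminus A')|$ and $z=|S\setminus A|$. Define
$$h_1=g_{k+1}(a)+Bb,\qquad h_2=\kappa^k\psi(a,b)+o_k,\qquad G(S)=\min\big\{B\tau^5,\ \min(h_1,h_2)+Bz\big\}.$$

Both $h_1$ and $h_2$ are monotone submodular set functions, and the increments of $h_2$ are at most $\Lambda$. An increment of $h_1$ in $a$ is at least $\kappa^{k+1}(\sqrt{a+1}-\sqrt a)$, which is at least the corresponding increment of $h_2$. Thus $h_1-h_2$ is nondecreasing. For all $S,S'$,
$$h_1(S)-h_1(S\cap S')\ \ge\ h_2(S)-h_2(S\cap S')\ \ge\ h_2(S\cup S')-h_2(S').$$
This is the submodular inequality for $\min(h_1,h_2)$ when the minima at $S$ and $S'$ are attained by different functions (cf. [19]). The other case is immediate. Hence $G$ is monotone and submodular, with $G(\emptyset)=0$.

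**Step 2: each set hides the other.** Fix a query $S$, and let $(A,A')$ be a uniformly random nested pair.

*(i) Given $A$, we have $G(S)=F_{k,A}(S)$ except with probability at most $e^{-\tau/2}$.*

If $s<4\tau$, then $\min(h_1,h_2)=Bs=g_k(s)$, because both offsets are at least $4B\tau$.

If $s\ge4\tau$, then $a$ is hypergeometric with mean $s/4$. Hoeffding's inequality gives $a\le b$ except with probability $e^{-s/8}\le e^{-\tau/2}$. When $a\le b$ we have $b\ge2\tau$, and
$$\kappa^k\sqrt s+o_k=h_2\le\kappa^{k+1}\sqrt a+\Lambda b+o_k\le\kappa^{k+1}\sqrt a+o_{k+1}+Bb .$$
Since $h_1$ is the minimum of $Bs$ and the last expression, $\min(h_1,h_2)=g_k(s)$.

*(ii) Given $A'$, we have $G(S)=F_{k+1,A'}(S)$ except with probability at most $e^{-\tau/2}$.*

If $|S\setminus A'|\ge2\tau^5$, then $z\ge\tau^5$, and both functions equal $B\tau^5$. Otherwise, a union bound gives, for large $m$,
$$\Pr[b\ge\tau]\le\binom{2\tau^5}{\tau}\Big(\frac{\tau^5}{m}\Big)^{\tau}\le\frac{2^\tau}{\tau!}\le e^{-\tau/2}.$$
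When $b<\tau$, we have $h_1\le\kappa^{k+1}\sqrt a+o_{k+1}+B\tau\le h_2$, as required.

**Step 3: truthfulness links the levels.** Let $c^{A,t}$ assign cost $t$ on $A$ and cost $B$ elsewhere. Put $t_0=\Lambda/(4\rho^2\tau^2)$.

Let $U_f(c)$ be the owner's utility under an honest report, and let $y_f(c)$ be his expected loads. Truthfulness gives
$$U_f(c)\ge U_f(c')+(c'-c)\cdot y_f(c').$$
So $U_f$ is convex and nonincreasing, with subgradient $-y_f$. Let $Y_{f,A}(t)$ be the total expected load on $A$ at $c^{A,t}$. Then
$$D(f,A):=\int_{t_0}^BY_{f,A}(t)\,dt=U_f(c^{A,t_0})-U_f(B\mathbf 1).$$
In particular, $D(G,A)\ge D(G,A')$.

Let $D_k$ be the average of $D(F_{k,A},A)$ over level-$k$ sets. Fix $A$, $t$ and the protocol's coins. Its queries on input $(F_{k,A},c^{A,t})$ do not depend on $A'$. By (i), its run on $(G,c^{A,t})$ is identical except with probability $2^{m^\gamma}e^{-\tau/2}$.

The total load is always at most $2m$. Hence
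$$|D_k-\mathbb ED(G,A)|\le\xi:=2mB\,2^{m^\gamma}e^{-\tau/2}.$$
In the same way, (ii) gives $|D_{k+1}-\mathbb ED(G,A')|\le\xi$. Chaining the levels gives
$$D_0\ge D_N-2N\xi=D_N-o(1). \tag{8}$$

**Step 4: the first and last levels.** On input $(F_{k,A},c^{A,t})$, a supplier outside $A$ adds at most $B$ and costs $B$. Write $Y=Y_{F_{k,A},A}(t)$. By Jensen's inequality, the welfare increase is at most
$$\kappa^k\sqrt Y+o_k-tY.$$

At $k=0$, the guarantee with $O=\emptyset$ makes this expression nonnegative. Using $\sqrt Y\le tY/2+1/(2t)$, we get $Y\le1/t^2+2o_0/t$. Therefore
$$D_0\le\frac1{t_0}+2o_0\ln\frac B{t_0}=\frac{4\tau^2}{\sqrt\Lambda}+O(\Lambda\tau N^2)=o(\tau^2).$$

At $k=N$, take $O=A$. Then $|A|=\tau^4$ and $F_{N,A}(A)\ge\Lambda\tau^2$. For $t\in[t_0,2t_0]$, the guarantee gives
$$\Lambda\sqrt Y+o_N\ \ge\ \frac{\Lambda\tau^2}{\rho}-\rho\,t\,\tau^4\ \ge\ \frac{\Lambda\tau^2}{2\rho}.$$
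For large $m$ we have $o_N=8\Lambda\tau\le\Lambda\tau^2/(4\rho)$, so $Y\ge\tau^4/(16\rho^2)$. Thus
$$D_N\ge\frac{t_0\tau^4}{16\rho^2}=\frac{\Lambda\tau^2}{64\rho^4}=\frac{\tau^2}{64}.$$
Together with $D_0=o(\tau^2)$, this contradicts (8). ∎
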